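\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumitem,algorithm,algpseudocode,hyperref}
\usepackage[top=35mm,bottom=25mm,left=20mm,right=20mm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\xb}{\overline x}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\setlist[enumerate]{label=(\textbf{\alph*}),font=\normalfont,leftmargin=0.8cm}

\title{\bf Sharp Error Thresholds in Quasar-Convex Optimization:\\ The Worst Case of Inexact High-Order Proximal-Point Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
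\maketitle

\begin{abstract}
The inexact high-order proximal-point method (HiPPA) of order $p>1$ solves its $k$-th subproblem up to a model-value gap $\eps_k$. On quasar-convex functions it is known to converge if the gaps are summable, the iterates are bounded, and the subproblems satisfy an error bound. We assume only lower semicontinuity and quasar-convexity, and determine the worst-case objective gap after $N$ steps up to constant factors. The formula holds for every tolerance sequence if $p\ge2$, and for every nonincreasing one if $1<p<2$. It gives a necessary and sufficient condition for convergence, which for nonincreasing tolerances is $k\eps_k\to0$, whatever the order. Under strong quasar-convexity the condition becomes $\eps_k\to0$. In that case we prove global linear ($p=2$) and superlinear ($p>2$) estimates with optimal constants, and show that for $p<2$ the worst-case rate is sublinear.
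\end{abstract}

\section{Introduction}

Losses that limit the influence of corrupted data are usually nonsmooth and nonconvex. Kabgani, Lara, and Ahookhosh \cite{KLA} showed that several such models are strongly quasar-convex, and proposed to minimize them by an inexact high-order proximal-point method. Their global convergence theorem requires summable errors, bounded iterates, local Lipschitz continuity, and an error bound for the proximal model. This error bound fails near the minimizer already for $h(x)=|x|$. Their rate theorem takes the one-step recursions for the distance to the minimizer as a hypothesis. This leaves the following question:

``{\it Which subproblem tolerances does quasar-convexity alone permit, and what rate does each choice of tolerances guarantee?}''

We work with the same function class as \cite{ABKLY,BLL,KLA}.

\begin{definition}[\textbf{(Strong) quasar-convexity}]\label{def:q}
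Let $h:\R^n\to\R\cup\{+\infty\}$ be proper, with convex domain and a minimizer $\xb$. Given $\kappa\in(0,1]$ and $\gamma\ge0$, the function $h$ is $(\kappa,\gamma)$-strongly quasar-convex with respect to $\xb$ if
\begin{equation}\label{eq:q}
h(\lambda\xb+(1-\lambda)x)\le\kappa\lambda h(\xb)+(1-\kappa\lambda)h(x)-\lambda\Big(1-\frac{\lambda}{2-\kappa}\Big)\frac{\kappa\gamma}{2}\norm{x-\xb}^2
\end{equation}
for all $x\in\operatorname{dom}h$ and $\lambda\in[0,1]$. The case $\gamma=0$ is called $\kappa$-quasar-convexity, and the case $(\kappa,\gamma)=(1,0)$ is star-convexity.
\end{definition}

The method, HiPPA, accepts as $x^{k+1}$ any $\eps_k$-minimizer of $h(\cdot)+\frac1{p\beta_k}\norm{\cdot-x^k}^p$. Let $\beta_k$ be comparable to $\beta$ and let $\norm{x^0-\xb}\le R$. Our contributions are the following.

\begin{itemize}[leftmargin=*]
\item {\bf (The worst case for prescribed tolerances)} Suppose that $p\ge2$ or that $\{\eps_k\}$ is nonincreasing. The largest possible value of $h(x^N)-h(\xb)$ over lower semicontinuous $\kappa$-quasar-convex functions is, up to constant factors,
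\[
\min_{0\le m<N}\bigg\{\frac{S_m^p}{\beta(N-m)^{p-1}}+\sum_{k=m}^{N-1}\eps_k\bigg\},\qquad
S_m\asymp R+\bigg(\sum_{k<m}(k+1)^{\theta-1}(\beta\eps_k)^{\theta/p}\bigg)^{1/\theta},
\]
where $\theta=\min\{1,2p/(p+2)\}$ (Theorem~\ref{thm:main}). The quantity $S_m$ measures how far the errors can carry the iterates from $\xb$. For $p<2$ it can be much larger than $R+\sum_{k<m}(\beta\eps_k)^{1/p}$.

\item {\bf (A necessary and sufficient condition for convergence)} In the same range, the objective values converge to the minimum on every quasar-convex function if and only if this expression tends to zero. For nonincreasing tolerances this means $k\eps_k\to0$. When the condition fails, the method fails on a single Lipschitz star-convex function on $\R^3$. Summable tolerances are sufficient for every $p>1$, so the convergence theorem of \cite{KLA} holds without its three other hypotheses (Theorem~\ref{thm:conv}).

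\item {\bf (Sharp rates under strong quasar-convexity)} If $\gamma>0$, then $\eps_k\to0$ is necessary and sufficient. For $p\ge2$ we prove the recursions assumed in \cite{KLA}, globally and with optimal constants. For $p<2$ the assumed recursion is false in general, and we determine the sublinear rate that holds in its place (Theorem~\ref{thm:strong}).
\end{itemize}

\subsection{Related work}

{\bf Quasar-convex optimization.}
The class was introduced in \cite{HMR}, extends the star-convex functions of \cite{NP}, and was studied systematically in \cite{HSS}. Exact proximal steps with $p=2$ were analyzed in \cite{BLL}, and for the larger weakly quasar-convex class in \cite{KL}. For exact HiPPA with $\gamma=0$, the paper \cite{ABKLY} gives the rates $\mathcal O(N^{1-p})$ for $p\le2$ and $\mathcal O(N^{-p/2})$ for $p>2$. Corollary~\ref{cor:power} improves the second rate to the tight order $N^{1-p}$ and allows errors. For $\gamma>0$, the same paper gives linear ($p=2$) and superlinear ($p>2$) rates for exact steps; the case $p<2$ is discussed in Remark~\ref{rem:compare}. Value-gap proximal steps also appear inside the accelerated method of \cite{MR}, which treats smooth problems on compact sets. The closest work to ours is \cite{KLA}.

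\medskip\noindent
{\bf Inexact proximal and high-order methods.}
For convex problems and $p=2$, Rockafellar's summability criterion \cite{Roc} is implied by $\sum_k\sqrt{\eps_k}<\infty$, and value-gap criteria go back at least to Auslender \cite{Aus}. Schmidt, Le Roux, and Bach \cite{SLB} bound the iterates and the objective gap in terms of $R$ and $\sum_k\sqrt{\eps_k}$. Their estimate is the convex, quadratic prototype of our $S_m$. For convex tensor methods with regularization of power $p$, Doikov and Nesterov \cite{DN} show that gaps of order $k^{-p}$ preserve the exact rate. They use either a monotonicity safeguard and a bounded level set, or averaging with the starting point. Our Lemma~\ref{lem:value} is the comparison argument of \cite{NP,DN}. To our knowledge, the drift estimates for general $p$, the matching lower bounds, and the resulting characterization are new.

\section{Preliminaries and notation}

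We write $X^\star$ for the set of minimizers of $h$ and $h^\star$ for its minimum. After a translation we assume throughout that $\xb=0$ and $h^\star=0$. Fix $p>1$ and set
\[
q:=\frac p{p-1},\qquad \theta:=\min\Big\{1,\frac{2p}{p+2}\Big\}\in\Big(\frac23,1\Big],\qquad \varphi(t):=\frac{t^p}p .
\]
We often use Young's inequality $\varphi(d)-cd\ge-c^q/q$ for $c,d\ge0$, which is an equality at $d=c^{q-1}$. The notation $A\lesssim B$ means $A\le CB$ for a constant $C$ whose dependence is specified in each section, and $A\asymp B$ means $A\lesssim B\lesssim A$.

For a function $h$ and a parameter $\beta>0$, let $Q_{x,\beta}(y):=h(y)+\varphi(\norm{y-x})/\beta$. A step from $x$ to $y$ is \emph{$\eps$-admissible} if $Q_{x,\beta}(y)\le\inf Q_{x,\beta}+\eps$, and \emph{exact} if it is $0$-admissible. Given tolerances $\eps_k\ge0$, a \emph{run} is a sequence in $\operatorname{dom}h$ whose step from $x^k$ to $x^{k+1}$ is $\eps_k$-admissible for each $k$. The model at step $k$ is denoted by $Q_k$.

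Fix $R,\beta>0$. With the dyadic blocks $I_j:=\{k:2^j-1\le k<2^{j+1}-1\}$, $j\ge0$, define
\[
E_{m,N}:=\sum_{k=m}^{N-1}\eps_k,\qquad
T_m:=R+\sum_{k<m}(\beta\eps_k)^{1/p},\qquad
H_m:=\bigg(\sum_{j\ge0}\Big(\beta\,2^{j(p-1)}\sum_{k\in I_j,\,k<m}\eps_k\Big)^{\theta/p}\bigg)^{1/\theta},
\]
and
\begin{equation}\label{eq:V}
S_m:=\begin{cases}T_m,&p\ge2,\\ R+H_m,&p<2,\end{cases}
\qquad
V_N:=\min_{0\le m<N}\Big\{\frac{S_m^p}{\beta(N-m)^{p-1}}+E_{m,N}\Big\}.
\end{equation}
H\"older's inequality and $\theta\le1$ give $T_m\le S_m\le R+H_m$ for every $p$. For nonincreasing tolerances, Cauchy condensation gives the form of $S_m$ displayed in the introduction. The proofs use only \eqref{eq:V}.

\subsection{Further properties of quasar-convexity}

We first separate the quadratic part of a strongly quasar-convex function. The growth bound below is known \cite{HSS,ABKLY}, and the same shift with the opposite sign appears in \cite[Proposition~8]{KL}.

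\begin{proposition}[\textbf{Radial structure}]\label{prop:radial}
Let $h$ satisfy Definition~\ref{def:q} and put $\mu:=\kappa\gamma/(2-\kappa)$. Then $g:=h-\frac\mu2\norm{\cdot}^2$ is nonnegative and nondecreasing along each ray from the origin. Moreover, the function $\frac\mu2\norm{\cdot}^2$ itself satisfies \eqref{eq:q}.
\end{proposition}
\begin{proof}
Since $(1-\lambda)^2=1-\kappa\lambda-\lambda(2-\kappa-\lambda)$, inequality \eqref{eq:q} is equivalent to $g((1-\lambda)x)\le(1-\kappa\lambda)g(x)$. This holds for $g=0$. If $\kappa<1$, the choice $\lambda=1$ gives $g(x)\ge0$. If $\kappa=1$, then $g(x)\ge g(tx)/t\ge-\mu t\norm x^2/2$ for $t\in(0,1]$, and we let $t\downarrow0$. Monotonicity along rays follows from $g\ge0$.
\end{proof}

The next estimate replaces the error bound of \cite{KLA}. It compares the new point with the projection of the old point onto the ray through the new one.

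\begin{proposition}[\textbf{Outward drift of one step}]\label{prop:drift}
Let $h$ be $\kappa$-quasar-convex, and let the step from $x$ to $y$ be $\eps$-admissible with parameter $\beta$. Put $d:=\norm{y-x}$ and suppose that $\Delta:=\norm y-\norm x>0$. Then
\begin{enumerate}
\item $\kappa h(y)\Delta\le\eps\norm y$;
\item if $p\ge2$, then $\Delta^p\le p\beta\eps$;
\item if $p<2$, then $\Delta^2\le2\beta\eps\,d^{2-p}$ and $\Delta^{1+p/2}\le2\beta\eps\,(4\norm y)^{1-p/2}$.
\end{enumerate}
\end{proposition}
\begin{proof}
Write $y=su$ with $s=\norm y$. Set $a:=\max\{\ip xu,0\}$, $w:=s-a\ge\Delta$, and $b:=\norm{x-au}$. Since $au$ is the projection of $x$ onto $\R_+u$, we have $d^2\ge b^2+w^2$. Quasar-convexity gives $h(au)\le(1-\kappa w/s)h(y)$. Hence $Q_{x,\beta}(y)\le Q_{x,\beta}(au)+\eps$ implies
\[
\frac{\kappa w}s\,h(y)+\frac{d^p-b^p}{p\beta}\le\eps .
\]
Both terms are nonnegative, which proves (a). If $p\ge2$, then $d^p-b^p\ge w^p$, which proves (b). If $p<2$, concavity of $t^{p/2}$ gives $d^p-b^p\ge\frac p2d^{p-2}w^2$, so $w^2\le2\beta\eps d^{2-p}$. Finally, $d^2\le2s(s-\ip xu)\le4sw$, both when $a>0$ and when $a=0$. Substituting this bound completes (c).
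\end{proof}

\section{Worst-case examples}\label{sec:examples}

This section gives two constructions. The first turns errors into objective value, and the second turns errors into distance. Here the proximal parameter is $1$, and constants depend only on $p$.

Call $f:\R^n\to[0,+\infty]$ a \emph{star function} if $f(0)=0$ and $f(tx)\le tf(x)$ for all $x$ and $t\in(0,1]$. A \emph{hedgehog} is a star function given by finitely many unit vectors $u_i$, lengths $\rho_i>0$, and slopes $c_i\ge0$. It equals $c_it$ at $tu_i$ for $0\le t\le\rho_i$, and $+\infty$ off these segments. Since $f\ge0$,
\begin{equation}\label{eq:walk}
\text{every step of length at most $\eps^{1/p}$ that ends at a zero of $f$ is $\eps$-admissible.}
\end{equation}
The domain of a star function need not be convex. The classical Pasch--Hausdorff envelope \cite[Example~9.11]{RW} removes this defect.

\begin{lemma}[\textbf{Passing to Lipschitz functions}]\label{lem:lip}
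Let $\{x^k\}$ be a run for a star function $f$, with $f(x^k)\le\Lambda^q/p$ for all $k$. Then $h_\Lambda(x):=\inf_z\{f(z)+\Lambda\norm{x-z}\}$ is $\Lambda$-Lipschitz and star-convex, with minimum $h_\Lambda(0)=0$. The sequence is a run for $h_\Lambda$, and $h_\Lambda(x^k)\ge f(x^{k+1})-\eps_k$. If $f$ is lower semicontinuous, then $h_\Lambda\uparrow f$ pointwise as $\Lambda\to\infty$.
\end{lemma}
\begin{proof}
Lipschitz continuity, $0\le h_\Lambda\le f$, and the last assertion are standard. Replacing $z$ by $tz$ shows that $h_\Lambda(tx)\le th_\Lambda(x)$. The function $t\mapsto\min\{\varphi(t),\Lambda^q/p\}$ is $\Lambda$-Lipschitz on $\R_+$. Thus, for all $y$ and $z$,
\[
f(z)+\Lambda\norm{y-z}+\varphi(\norm{y-x^k})\ge f(z)+\min\{\varphi(\norm{z-x^k}),\Lambda^q/p\}\ge\inf Q_k ,
\]
where $Q_k$ is the model of $f$ and we used $\inf Q_k\le f(x^k)\le\Lambda^q/p$. So the models of $f$ and $h_\Lambda$ have the same infimum. Since $h_\Lambda\le f$, each step remains admissible. Also $h_\Lambda(x^k)\ge\inf Q_k\ge f(x^{k+1})-\eps_k$.
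\end{proof}

\subsection{A fan on which errors raise the objective}

\begin{proposition}[\textbf{Fan}]\label{prop:fan}
There is $\eta=\eta(p)>0$ with the following property. Let $m<N$ and $\rho,L>0$ satisfy
\[
L\le E_{m,N},\qquad L(N-m)^{p-1}\le\rho^p .
\]
Then there are a hedgehog $f$ on $\R^2$ and a run $x^m=(\rho,0),x^{m+1},\dots,x^N$ with $\norm{x^k}\ge\rho/2$ for all $k$ and $f(x^N)\ge\eta L/4$. The segments have length $\rho$, polar angles in $[0,1/4]$, and slopes $c$ with $c\rho\le L$ and $c^{q-1}\le\rho/4$. The segment at angle zero has slope zero.
\end{proposition}
\begin{proof}
Choose $\eta$ with $\eta^{q-1}\le1/4$ and $\eta(16^p+32^{p-1})\le1/p$. Put $s:=(L/(N-m))^{1/p}$, so that $(N-m)s\le\rho$.

The indices $k\in[m,N)$ with $\eps_k\ge s^p/2$ carry total tolerance at least $L/2$. Go through them in order, setting $\ell_k:=\min\{\eps_k,L/2\}$, and stop as soon as the sum reaches $L/2$. Call these indices active, and set $\ell_k:=0$ for all others. Then $L/2\le\sum_k\ell_k\le L$, and $s^p/2\le\ell_k\le\eps_k$ for active $k$. Starting from $\omega_m=c_m=0$ and $r_m=\rho$, define
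\[
\omega_{k+1}=\omega_k+\frac{\ell_k^{1/p}}{4\rho},\qquad c_{k+1}=c_k+\frac{\eta\ell_k}\rho,\qquad
r_{k+1}=\begin{cases}r_k,&k\text{ active},\\ r_k-c_k^{q-1},&\text{otherwise}.\end{cases}
\]
Let $f$ have slope $c_k$ on the segment of length $\rho$ in direction $u_k:=(\cos\omega_k,\sin\omega_k)$, and let $x^k:=r_ku_k$. H\"older's inequality gives $\omega_N\le1/4$. Also $c_k\le\eta L/\rho\le\eta s^{p-1}$, so $c_k^{q-1}\le s/4$ and $r_k\ge\rho/2$. Therefore $f(x^N)=c_Nr_N\ge\eta L/4$.

It remains to check admissibility. Let $y=tu_j$ with $u_j\ne u_k$, and put $d:=\norm{y-x^k}$. In the next two displays, $i$ runs over the steps between $j$ and $k$, at least one of which is active. We have
\[
d\ge r_k\sin|\omega_j-\omega_k|\ge\frac1{16}\sum_i\ell_i^{1/p},
\]
so $s\le32d$ and $\sum_i\ell_i\le16^pd^p$. Since $|r_k-t|\le d$,
\[
f(x^k)-f(y)=(c_k-c_j)r_k+c_j(r_k-t)\le\eta\sum_i\ell_i+\eta s^{p-1}d\le\varphi(d).
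\]
Thus $Q_k(y)\ge f(x^k)$, and $Q_k$ attains its minimum on the current segment. The minimizer is $(r_k-c_k^{q-1})u_k$, with value $f(x^k)-c_k^q/q$. Inactive steps are therefore exact. The gap of an active step is at most
\[
\eta\ell_k+\varphi(\ell_k^{1/p}/4)+\eta^qs^p\le(\eta+\tfrac14+2\eta^q)\ell_k\le\eps_k .\qedhere
\]
\end{proof}

\subsection{A spiral on which errors increase the distance}

By \eqref{eq:walk}, a run can reach distance $T_m$ along a segment of slope zero. For $p<2$ it can go farther. Adding a radial move $w$ to a tangential move $b$ costs only about $w^2b^{p-2}$, which is much less than $w^p$ when $w\ll b$. In the next construction the objective decreases just enough to pay for the tangential moves.

\begin{proposition}[\textbf{Spiral}]\label{prop:spiral}
Let $1<p<2$, let $\{\eps_k\}$ be nonincreasing, and let $m\ge1$. There are a hedgehog $f$ and a run from $x^0=0$ such that $f(x^m)=0$ and $\norm{x^m}\gtrsim H_m$.
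\end{proposition}
\begin{proof}
\emph{Step 1: selection of blocks.}
To each $j\ge1$ with $2^j\le m$ and $\eps_{2^j-1}>0$, associate a block $(n,\delta):=(2^{j-1},\eps_{2^j-1}^{1/p})$. By monotonicity,
\[
H_m\lesssim\eps_0^{1/p}+\Big(\sum_{\text{blocks}}(n\delta)^\theta\Big)^{1/\theta}.
\]
One step reaches distance $\eps_0^{1/p}$ by \eqref{eq:walk}. So we only need to treat the second term, and may assume that there is at least one block.

Keep a block if its value of $n\delta^p$ is at least that of every later block. Given any block, suppose the first kept block at or after it lies $i$ places later. That kept block maximizes $n\delta^p$ from the given block onward. Hence $n\delta$ for the given block is at most $2^{-i/q}$ times $n\delta$ for the kept one, and discarding the other blocks changes the sum by a constant factor. Relabel the kept blocks as $(n_j,\delta_j)$, $1\le j\le J$. Then $n_{j+1}\ge2n_j$, and both $\delta_j$ and $n_j\delta_j^p$ are nonincreasing. Put $P_0:=0$ and $P_j:=(\sum_{i\le j}(n_i\delta_i)^\theta)^{1/\theta}$.

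It suffices to reach a zero of $f$ of norm $P_J$ by using, for $j=1,\dots,J$ in turn, at most $n_j$ steps that are $C\delta_j^p$-admissible. Indeed, replacing $x^k$ by $\lambda x^k$ and $f$ by $\lambda^pf(\cdot/\lambda)$ multiplies all gaps by $\lambda^p$, which removes $C$. The steps of the block with original label $j$ occur at times below $2^j-1$, so the tolerances are large enough. The run then rests until time $m$.

\emph{Step 2: construction.}
Let $j_0$ be the last index with $P_{j_0}>2P_{j_0-1}$, and put $v_j:=P_j/n_j\ge\delta_j$. Then $v_{j_0}\lesssim\delta_{j_0}$, and $v_j$ is nonincreasing for $j\ge j_0$. For a constant $\zeta\in(0,1/4)$ fixed below and $j>j_0$, set
\[
b_j:=\zeta\,\delta_j^{\theta/2}v_j^{1-\theta/2},\qquad w_j:=(P_j-P_{j-1})/n_j .
\]
The $b_j$ are nonincreasing, and $\theta=2p/(p+2)$ gives
\begin{equation}\label{eq:b}
b_j\le\zeta v_j,\qquad \frac{b_j^{p+2}}{v_j^2}\le\delta_j^p,\qquad
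\frac{b_j^p}{v_j}=\zeta^p(n_j\delta_j^p)^{\theta/2}P_j^{\theta-1}n_j^{1-3\theta/2}.
\end{equation}
The last quantity is multiplied by at most $2^{1-3\theta/2}<1$ from one block to the next.

List $M:=\sum_{j>j_0}n_j$ steps $i=0,\dots,M-1$, block after block, and let $j(i)$ be the block of step $i$. With $\sigma(\tau):=\tau/\sqrt{1+\tau^2}$, define $\rho_0:=P_{j_0}$, $\tau_0:=0$, $c_M:=0$, and
\[
\rho_{i+1}=\rho_i+w_{j(i)},\qquad \sigma(\tau_{i+1}-\tau_i)=\frac{b_{j(i)}}{\rho_i},\qquad c_i=c_{i+1}+\frac{\varphi(b_{j(i)})}{\rho_i}.
\]
Here $P_{j(i)}/2\le\rho_i\le P_{j(i)}$, so $b_{j(i)}/\rho_i\le2\zeta<1$ and $\tau_{i+1}$ is well defined. The kernel
\[
(1+\tau^2)^{-1/2}=\pi^{-1/2}\int_0^\infty s^{-1/2}e^{-s}e^{-s\tau^2}\,ds
\]
is a mixture of Gaussian kernels and hence positive definite. So there are unit vectors $u_0,\dots,u_M\in\R^{M+1}$ with $\ip{u_i}{u_k}=(1+(\tau_k-\tau_i)^2)^{-1/2}$. The angle between $u_i$ and $u_k$ has sine $\sigma(|\tau_k-\tau_i|)$. Let $f$ be the hedgehog with data $(u_i,\rho_i,c_i)$. The run goes from $0$ to $\rho_0u_0$ in $n_{j_0}$ equal steps, and then visits $\rho_1u_1,\dots,\rho_Mu_M$. Its last point is a zero of $f$ of norm $P_J$.

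Fix $i<M$ and drop the indices $i$ and $j(i)$. We have
\begin{equation}\label{eq:c}
v\le2\rho,\qquad w\le\frac{b^2}{\theta\zeta^2v},\qquad c\le C_0\frac{b^p}v,\qquad
c-c_k\le\frac{b^{p-1}}p(\tau_k-\tau_i)\quad(k>i),
\end{equation}
with $C_0$ independent of $\zeta$. The second bound follows from $P_j-P_{j-1}\le\theta^{-1}P_j^{1-\theta}(n_j\delta_j)^\theta$. The third follows from $c\le\frac2p\sum_{j\ge j(i)}b_j^p/v_j$ and the geometric decay in \eqref{eq:b}. The fourth uses $\sigma(\tau)\le\tau$ and the monotonicity of $b_j$.

Put $K:=4^{q-1}$. Since $c\le2C_0\zeta^p\rho^{p-1}$, we can fix $\zeta=\zeta(p)$ so that $4\zeta K\le1$ and $c\rho\le\frac12\varphi(\rho/2)$. From \eqref{eq:b}, \eqref{eq:c}, and $pq=p+q>p+2$ we obtain
\begin{equation}\label{eq:small}
c^q+cw+\frac{cb^2}\rho+c^2b^{2-p}+w^2b^{p-2}+\frac{b^{p+2}}{\rho^2}\lesssim\frac{b^{p+2}}{v^2}\le\delta^p .
\end{equation}

\emph{Step 3: admissibility of step $i$.}
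Let $x:=\rho u_i$ and $Q:=Q_{x,1}$. The distance from $x$ to the line $\R u_{i+1}$ is $b$. So the step has length $\sqrt{b^2+z^2}$, where $z=\rho+w-\sqrt{\rho^2-b^2}\in[0,w+b^2/\rho]$. By concavity of $t^{p/2}$, the identity $c_{i+1}\rho+\varphi(b)=c\rho$, and \eqref{eq:small},
\[
Q(\rho_{i+1}u_{i+1})\le c\rho+cw+\tfrac12b^{p-2}z^2\le c\rho+C\delta^p .
\]
It remains to show that $Q(y)\ge c\rho-C\delta^p$ for every $y=tu_k$ in the domain. Put $d:=\norm{y-x}\ge|t-\rho|$. If $k\le i$, then $c_k\ge c$ and $Q(y)\ge c\rho-cd+\varphi(d)\ge c\rho-c^q/q$.

Now let $k>i$, $\tau:=\tau_k-\tau_i$, and $B:=\rho\sigma(\tau)\in[b,d]$. Then, using \eqref{eq:c},
\begin{equation}\label{eq:gain}
Q(y)-c\rho=\varphi(d)+c_k(t-\rho)-(c-c_k)\rho,\qquad
(c-c_k)\rho\le\varphi(B)\Big(\frac bB\Big)^{p-1}\sqrt{1+\tau^2}.
\end{equation}

Suppose first that $B>Kb$. Then $(c-c_k)\rho\le\varphi(B)/2$. For $\tau\le1$ this follows from \eqref{eq:gain} and $K^{p-1}=4$. For $\tau>1$ it follows from $B\ge\rho/2$ and the choice of $\zeta$. Therefore $Q(y)-c\rho\ge\varphi(d)/2-cd\ge-Cc^q$.

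Suppose next that $B\le Kb$. Then $\sigma(\tau)\le1/2$, so $\tau\le2B/\rho$, and \eqref{eq:gain} gives $(c-c_k)\rho\le\varphi(B)+Cb^{p+2}/\rho^2$. Write $t=\sqrt{\rho^2-B^2}+z$. Then $d^2=B^2+z^2$ and $t-\rho\ge-|z|-B^2/\rho$. Concavity gives $\varphi(d)-\varphi(B)\ge\frac12z^2d^{p-2}\ge\frac14\min\{z^2B^{p-2},|z|^p\}$. Hence
\[
Q(y)-c\rho\ge\tfrac14\min\{z^2B^{p-2},|z|^p\}-c|z|-\frac{cB^2}\rho-C\frac{b^{p+2}}{\rho^2}
\ge-C'\Big(c^2b^{2-p}+c^q+\frac{cb^2}\rho+\frac{b^{p+2}}{\rho^2}\Big).
\]
In each case \eqref{eq:small} gives the required bound.

\emph{Step 4: the initial steps.}
These have length $v:=v_{j_0}\lesssim\delta_{j_0}$. By \eqref{eq:c} at $i=0$, or trivially if $M=0$, we have $c_0\lesssim v^{p-1}$ and $c_0-c_k\lesssim v^{p-1}\min\{1,\tau_k\}\lesssim v^{p-1}\sigma(\tau_k)$. For $x=ru_0$, $y=tu_k$, and $d:=\norm{y-x}\ge r\sigma(\tau_k)$, it follows that
\[
f(x)-f(y)\le(c_0-c_k)r+c_0d\lesssim v^{p-1}d .
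\]
Thus $\inf Q_{x,1}\ge f(x)-Cv^p$. The next point has model value $f(x)+c_0v+\varphi(v)\le f(x)+Cv^p$, so the gap is $\lesssim\delta_{j_0}^p$.
\end{proof}

\section{Inexact high-order proximal-point algorithm}

We analyze the method of \cite{KLA}, restated as Algorithm~\ref{alg}, under the basic assumptions of that paper and no others.

\begin{assumption}[\textbf{Basic assumptions}]\label{ass}
The function $h$ is lower semicontinuous and satisfies Definition~\ref{def:q} with some $\gamma\ge0$. The proximal parameters satisfy $0<\beta\le\beta_k\le\overline\beta<\infty$, and $\norm{x^0-\xb}\le R$.
\end{assumption}

\begin{algorithm}[h]
\caption{Inexact HiPPA}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $x^0\in\operatorname{dom}h$, $p>1$, and tolerances $\eps_k\ge0$.
\For{$k=0,1,\dots$}
\State Select $\beta_k\in[\beta,\overline\beta]$ and find $x^{k+1}$ with $Q_{x^k,\beta_k}(x^{k+1})\le\inf Q_{x^k,\beta_k}+\eps_k$.
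\EndFor
\end{algorithmic}
\end{algorithm}

Assumption~\ref{ass} is in force from now on. Unless stated otherwise, constants depend only on $p$, $\kappa$, and $\overline\beta/\beta$. Write $F_k:=h(x^k)-h^\star$, $r_k:=\norm{x^k-\xb}$, and $d_k:=\norm{x^{k+1}-x^k}$. Comparing $x^{k+1}$ with $x^k$, with $(1-\lambda)x^k$ for $\lambda\in[0,1]$, and with $0$ gives
\begin{align}
F_{k+1}+\varphi(d_k)/\beta_k&\le F_k+\eps_k,\label{eq:d1}\\
F_{k+1}&\le(1-\kappa\lambda)F_k+\lambda^p\varphi(r_k)/\beta+\eps_k,\label{eq:d2}\\
F_{k+1}&\le\eps_k+\big(\varphi(r_k)-\varphi(d_k)\big)/\beta_k\le\eps_k+r_k^{p-1}r_{k+1}/\beta_k .\label{eq:d3}
\end{align}
The last inequality uses the convexity of $\varphi$ and $r_k-d_k\le r_{k+1}$.

\subsection{Worst-case rates and global convergence}

We begin with two estimates. The first bounds the objective gap in terms of the distance from $\xb$, and the second bounds that distance.

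\begin{lemma}[\textbf{From distance to objective gap}]\label{lem:value}
If $m<N$ and $r_k\le D$ for $m\le k<N$, then
\[
F_N\le\Big(\frac p\kappa\Big)^p\frac{\varphi(D)}{\beta(N-m)^{p-1}}+E_{m,N}.
\]
\end{lemma}
\begin{proof}
Put $A:=\varphi(D)/\beta$, $s:=p/\kappa$, and $G_j:=\max\{F_{m+j}-E_{m,m+j},0\}$. By \eqref{eq:d3}, $G_1\le A$. By \eqref{eq:d2}, $G_{j+1}\le(1-\kappa\lambda)G_j+\lambda^pA$. Take $\lambda=s/(j+s)$. Bernoulli's inequality gives $1-\kappa\lambda\le(1-1/(j+s))^p$, so
\[
(j+s)^pG_{j+1}\le(j+s-1)^pG_j+s^pA .
\]
By induction, $(j+s-1)^pG_j\le js^pA$. Hence $G_j\le s^pAj^{1-p}$, and we take $j=N-m$.
\end{proof}

\begin{lemma}[\textbf{Accumulated drift}]\label{lem:radius}
For $0\le m<N$,
\[
D:=\max_{k\le N}r_k\lesssim S_m+\big(\beta(N-m)^{p-1}E_{m,N}\big)^{1/p}.
\]
\end{lemma}
\begin{proof}
Assume $D>0$ and put $\Delta_k:=\max\{r_{k+1}-r_k,0\}$, so that $D\le R+\sum_{k<N}\Delta_k$. For $p\ge2$, apply Proposition~\ref{prop:drift}(b), followed by H\"older's inequality on $[m,N)$.

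Let $p<2$. For an interval of indices $I\subseteq[0,N)$, put $E:=\sum_{k\in I}\eps_k$ and $e_I:=(\beta|I|^{p-1}E)^{1/p}$. We claim that
\begin{equation}\label{eq:block}
\sum_{k\in I}\Delta_k\lesssim e_I+e_I^\theta D^{1-\theta}.
\end{equation}
If $E=0$, this follows from Proposition~\ref{prop:drift}(c). Otherwise set $L:=E(D/e_I)^\theta$, and let $k_*$ be the first $k\in I$ with $F_{k+1}\le L$.

By Proposition~\ref{prop:drift}(a), the steps before $k_*$ (all steps, if $k_*$ does not exist) contribute at most $DE/(\kappa L)=e_I^\theta D^{1-\theta}/\kappa$. By the second bound in (c), $\Delta_{k_*}\lesssim(\beta E)^{\theta/p}D^{1-\theta}\le e_I^\theta D^{1-\theta}$. For the steps of $I$ after $k_*$, inequality \eqref{eq:d1} gives $\sum d_k^p\le p\overline\beta(L+E)$. The first bound in (c), together with the Cauchy--Schwarz and H\"older inequalities, shows that these steps contribute at most
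\[
(2\overline\beta E)^{1/2}\Big(\sum d_k^{2-p}\Big)^{1/2}
\lesssim(\beta E)^{1/2}|I|^{1/q}\big(\beta(L+E)\big)^{\frac{2-p}{2p}}
=e_I\Big(1+\frac LE\Big)^{\frac{2-p}{2p}}\le e_I+e_I^\theta D^{1-\theta}.
\]
Here we used $\theta(2-p)/(2p)=1-\theta$. This proves \eqref{eq:block}.

Apply \eqref{eq:block} to the intervals $I_j\cap[0,m)$ and to $[m,N)$. With $P:=(\sum_Ie_I^\theta)^{1/\theta}\ge\sum_Ie_I$, we get $D\lesssim R+P+P^\theta D^{1-\theta}$. Young's inequality then gives $D\lesssim R+P$. Finally, $P^\theta\le H_m^\theta+e_{[m,N)}^\theta$.
\end{proof}

Let $W_N$ be the supremum of $F_N$ over all dimensions, functions, and runs allowed by Assumption~\ref{ass} with $\gamma=0$, for fixed $p,\kappa,R,\beta,\overline\beta$, and $\{\eps_k\}$. We can now state the main result.

\begin{theorem}[\textbf{Worst-case objective gap}]\label{thm:main}
For all $p>1$, all tolerances, and all $N\ge1$, we have $W_N\lesssim V_N$. If $p\ge2$ or $\{\eps_k\}$ is nonincreasing, then
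\[
W_N\asymp V_N=\min_{0\le m<N}\bigg\{\frac{S_m^p}{\beta(N-m)^{p-1}}+\sum_{k=m}^{N-1}\eps_k\bigg\}.
\]
The lower bound holds already for globally Lipschitz star-convex functions and $\beta_k\equiv\beta$. For $p\ge2$, dimension two suffices.
\end{theorem}
\begin{proof}
The upper bound follows by inserting Lemma~\ref{lem:radius} into Lemma~\ref{lem:value}. For the lower bound take $\beta_k\equiv\beta$. Multiplying $h$ and the tolerances by $\beta$, we may assume that $\beta=1$. We first prove that, for every $m<N$,
\begin{equation}\label{eq:three}
W_N\gtrsim\frac{R^p}{N^{p-1}},\qquad
W_N\gtrsim\frac{\eps_m}{(N-m)^{p-1}},\qquad
W_N\gtrsim\min\Big\{\frac{S_m^p}{(N-m)^{p-1}},\,E_{m,N}\Big\}.
\end{equation}

Given $t>0$ and $\ell\ge1$, let $h(x)=c|x|$ with $c^{q-1}=t/(2\ell)$. After at most $\ell$ exact steps from $t$, the iterate is at least $t/2$, so its value is at least $2^{-p}t^p\ell^{1-p}$. The first bound follows with $t=R$ and $\ell=N$. For the second, take $t=\eps_m^{1/p}/2$ and $\ell=N-m$. The run rests at $0$ until time $m$, steps to $t$, and continues exactly. The gap of step $m$ is $ct+\varphi(t)\le2t^p\le\eps_m$.

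For the third bound, assume $E_{m,N}>0$. There are a hedgehog on some $\R^n$ and a run with $\norm{x^0}\le R$ such that $x^m$ is a zero of norm $\rho\gtrsim S_m$. If $p\ge2$ or $H_m\le R$, use \eqref{eq:walk} on a single segment in $\R$. Otherwise use Proposition~\ref{prop:spiral}. Take the fan of Proposition~\ref{prop:fan} with $L:=\min\{\rho^p(N-m)^{1-p},E_{m,N}\}$. Place it in $\R^n\times\R$, in the plane spanned by $x^m$ and the new coordinate axis, so that its segment of slope zero is $[0,x^m]$.

The union is a hedgehog, and the orthogonal projection $\pi$ onto $\R^n$ maps the fan into $[0,x^m]$, where the function vanishes. For an iterate $x\in\R^n$ and a point $y$ of the fan, we have $Q_{x,1}(\pi y)\le Q_{x,1}(y)$. For an iterate $x$ of the fan and $y\in\R^n$, we have $Q_{x,1}(\pi x)\le Q_{x,1}(y)$. So forming the union changes no model infimum, and the two runs concatenate. Lemma~\ref{lem:lip} with large $\Lambda$ gives $W_N\gtrsim L$. This proves \eqref{eq:three}.

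If $E_{0,N}<V_N/2$, then $R^pN^{1-p}\ge V_N/2$, and the first bound in \eqref{eq:three} applies. Otherwise let $m<N$ be the largest index with $E_{m,N}\ge V_N/2$. If $m=N-1$, the second bound applies. If $m<N-1$, then $E_{m+1,N}<V_N/2$, and therefore
\[
\frac{V_N}2\le\frac{S_{m+1}^p}{(N-m-1)^{p-1}}\lesssim\frac{S_m^p+\eps_m}{(N-m)^{p-1}} .
\]
We used $S_{m+1}\lesssim S_m+\eps_m^{1/p}$. This is clear if $p\ge2$ or $m=0$. In the remaining case $\eps_m\le\eps_{m-1}$ gives $H_{m+1}\lesssim H_m$. Since $E_{m,N}\ge V_N/2$, the second or third bound in \eqref{eq:three} yields $W_N\gtrsim V_N$.
\end{proof}

\begin{corollary}[\textbf{Polynomial tolerances}]\label{cor:power}
Let $\eps_k=(k+1)^{-a}$ with $a>0$. For $N\ge2$, with constants depending also on $a$, $R$, and $\beta$,
\[
W_N\asymp\begin{cases}
N^{1-a},&a<p,\\
N^{1-p}(\log N)^{\max\{p,\,1+p/2\}},&a=p,\\
N^{1-p},&a>p .
\end{cases}
\]
For exact steps, $W_N\asymp R^p/(\beta N^{p-1})$.
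\end{corollary}
\begin{proof}
In the three cases, $S_m$ has order $(m+1)^{1-a/p}$, $(\log(m+2))^{1/\theta}$, and $1$. Note that $p/\theta=\max\{p,1+p/2\}$. The choice $m=\lfloor N/2\rfloor$ gives the upper bounds. For $a<p$, the first term in \eqref{eq:V} is $\gtrsim N^{1-a}$ when $m\ge N/2$, and so is the second when $m<N/2$. For $a=p$, the first term is at least of the stated order when $m\ge\sqrt N$, while $E_{m,N}\gtrsim N^{(1-p)/2}$ when $m<\sqrt N$. For $a>p$, use $S_m\ge R$. For exact steps, $V_N=R^p/(\beta N^{p-1})$.
\end{proof}

The examples in Theorem~\ref{thm:main} depend on $N$. To characterize convergence we combine infinitely many of them into one function. Whether $V_N\to0$ does not depend on $R>0$.

\begin{theorem}[\textbf{Characterization of global convergence}]\label{thm:conv}\leavevmode
\begin{enumerate}
\item If $V_N\to0$, then every run satisfies $h(x^k)\to h^\star$, and all its cluster points are global minimizers. If in addition $X^\star$ is bounded, then $\operatorname{dist}(x^k,X^\star)\to0$. For a bounded run, $\eps_k\to0$ already gives these conclusions.
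\item We have $V_N\to0$ whenever $\sum_{k\in I_j}\eps_k\to0$, and in particular for summable tolerances. For nonincreasing tolerances, $V_N\to0$ if and only if $k\eps_k\to0$.
\item Suppose that $p\ge2$ or $\{\eps_k\}$ is nonincreasing. If $V_N\not\to0$, there are a globally Lipschitz star-convex function $h$ on $\R^3$ and a run with $\beta_k\equiv\beta$ such that $\limsup_kh(x^k)>h^\star$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Theorem~\ref{thm:main} gives $F_N\to0$. For a bounded run with $\eps_k\to0$, apply Lemma~\ref{lem:value} with $m=N-\ell$, and let first $N$ and then $\ell$ tend to infinity. Cluster points are minimizers by lower semicontinuity. If $X^\star$ is bounded, then $h$ has a positive lower bound on a large sphere about $\xb$. Since $h$ is nondecreasing along rays, the same bound holds outside that sphere. The run is therefore bounded, and the distance tends to zero.

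(b) Take $m=\lfloor N/2\rfloor$. The interval $[m,N)$ meets at most three dyadic blocks, so $E_{m,N}\to0$. Also,
\[
\Big(\frac{H_m}{N^{1/q}}\Big)^\theta\le\sum_{2^j\le N}\Big(\frac{2^j}N\Big)^{\theta/q}\Big(\beta\sum_{k\in I_j}\eps_k\Big)^{\theta/p}\to0 .
\]
Hence $V_N\to0$. This covers the case $k\eps_k\to0$. Conversely, define $V_N'\le V_N$ by replacing $S_m$ with $T_m$ in \eqref{eq:V}. For nonincreasing tolerances, the second term is at least $N\eps_N/2$ if $m\le N/2$, and the first is at least $2^{-p}N\eps_N$ otherwise. Thus $V_N'\ge2^{-p}N\eps_N$.

(c) Assume $\beta=1$. If $\eps_k\not\to0$, take $h=\norm\cdot$. Exact steps reach $0$ in finitely many iterations, and at infinitely many times a step from $0$ to a fixed nonzero point is admissible. Alternating these moves gives the required run.

Now let $\eps_k\to0$. By (b), $\sum_k\eps_k=\infty$, and so $T_m\to\infty$. Moreover $V_N'\not\to0$: for $p\ge2$ because $V_N'=V_N$, and for nonincreasing tolerances by (b) and its proof. Choose $v>0$ and an infinite set $\mathcal N$ on which $V_N'\ge2v$. For large $N\in\mathcal N$, let $m=m(N)$ be the largest index with $E_{m,N}\ge v$. Then $m(N)\to\infty$, $m\le N-2$, and $T_{m+1}\le2T_m$. Maximality of $m$ gives $T_{m+1}^p\ge v(N-m-1)^{p-1}$. Hence Proposition~\ref{prop:fan} applies with
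\[
\rho:=T_m/2\to\infty,\qquad L:=8^{-p}v .
\]

For $i\ge1$, consider the planar wedge
\[
K_i:=\big\{t\big(\cos\omega\cos\tfrac1i,\ \cos\omega\sin\tfrac1i,\ \sin\omega\big):t\ge0,\ 0\le\omega\le\tfrac14\big\}.
\]
There is $\chi_i\in(0,1)$ such that each $x\in K_i$ lies at distance at least $\chi_i\norm x$ from all the other wedges. We define a star function $f$ and a run in stages. The function is $+\infty$ wherever no value is assigned.

Stage $i$ starts at the origin at a time $k_i$, with $k_1=0$. Choose $N_i\in\mathcal N$ so large that the corresponding $m_i$ and $\rho_i$ satisfy
\[
T_{m_i}-T_{k_i}\ge\rho_i,\qquad \varphi(\chi_i\rho_i/4)>L .
\]
Place the fan in $K_i$ with its zero segment horizontal, and lower its values to zero at the points of norm at most $\rho_i/4$. It remains a lower semicontinuous star function, bounded by $L$ on its compact domain. From a point of this fan of norm at least $\rho_i/4$, every point of another wedge has model value above $L$. The other wedges therefore do not affect the model infimum. From a point of norm at least $\rho_i/2$, the same is true of the lowered points.

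The stage has four parts. First, by \eqref{eq:walk}, the run moves along the zero segment and is at its tip at time $m_i$. Second, it follows Proposition~\ref{prop:fan}, so that $f(x^{N_i})\ge\eta L/4$. Third, it takes exact steps as long as $f(x^k)>0$. Such an $x^k$ lies on a segment of slope $c>0$ and has norm above $\rho_i/4\ge c^{q-1}$. So an exact step exists, stays in the fan, and lowers $f$ by at least $c^q/q$. As there are finitely many slopes, the run reaches a zero of $f$. Fourth, it returns radially to the origin in finitely many steps, by \eqref{eq:walk} and $T_m\to\infty$.

Apply Lemma~\ref{lem:lip} with $\Lambda^q=pL$. The resulting function $h$ has $h^\star=0$ and $h(x^{N_i-1})\ge\eta L/4-\eps_{N_i-1}$ for all $i$.
\end{proof}

\subsection{Rates under strong quasar-convexity}

We turn to $\gamma>0$. Recall that $\mu=\kappa\gamma/(2-\kappa)$ and that $F_k\ge\mu r_k^2/2$ by Proposition~\ref{prop:radial}. All lower bounds in this subsection come from the function $h_\mu(x):=\mu x^2/2$ on $\R$, which belongs to the class.

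\begin{theorem}[\textbf{Sharp rates of inexact HiPPA}]\label{thm:strong}
Let $\gamma>0$.
\begin{enumerate}
\item If $\eps_k\to0$, then $x^k\to\xb$ and $F_k\to0$. Otherwise some run for $h_\mu$ does not converge to $\xb$.
\item If $p=2$, then for all $k\ge0$,
\[
r_{k+1}\le\frac{r_k}{1+\beta_k\mu}+\sqrt{\frac{2\beta_k\eps_k}{1+\beta_k\mu}},
\]
and some run for $h_\mu$ attains equality at every step.
\item If $p>2$, then for all $k\ge0$,
\[
r_{k+1}\le\frac{r_k^{p-1}}{\beta_k\mu}+\sqrt{\frac{2\eps_k}\mu},\qquad
F_{k+1}\le\frac\mu2\bigg(\frac{r_k^{p-1}}{\beta_k\mu}+\sqrt{\frac{2\eps_k}\mu}\bigg)^2 .
\]
Neither of the coefficients $1/(\beta_k\mu)$ and $\sqrt{2/\mu}$ can be reduced.
\item Let $1<p<2$, $\eps_k\le1$, and $\nu:=2(p-1)/(2-p)$. With constants depending on $p,\kappa,\gamma,\beta,R$,
\[
r_N^2\lesssim F_N\lesssim U_N:=\min_{0\le m<N}\big\{(N-m)^{-\nu}+E_{m,N}\big\}.
\]
If $\{\eps_k\}$ is nonincreasing, then for each $N$ some run for $h_\mu$ has $r_N^2\gtrsim U_N$.
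\end{enumerate}
\end{theorem}
\begin{proof}
(a) Suppose $F_k>0$. In \eqref{eq:d2}, use $r_k^2\le2F_k/\mu$ and take $\lambda=\min\{1,c_1F_k^{q/2-1}\}$. Then $\lambda^{p-1}F_k^{p/2}\le c_1^{p-1}F_k$. For small $c_1>0$ this gives a constant $c>0$ such that
\begin{equation}\label{eq:sd}
F_{k+1}\le F_k-c\min\{F_k,F_k^{q/2}\}+\eps_k .
\end{equation}
By \eqref{eq:d1}, this also holds when $F_k=0$. Fix $t>0$. For large $k$, the value drops by a fixed positive amount if $F_k\ge t$, and $F_{k+1}\le2t$ if $F_k<t$. Hence $\limsup F_k\le2t$, so $F_k\to0$ and $r_k\to0$.

For the converse, always select the largest admissible point for $h_\mu$. If $x^k\to0$ while $\eps_k\not\to0$, a fixed small $t>0$ is admissible infinitely often, which is a contradiction.

(b) Write $x^{k+1}=r_{k+1}u$ with $\norm u=1$, and let $\psi(t):=\mu t^2/2+\norm{tu-x^k}^2/(2\beta_k)$. This function is $(\mu+1/\beta_k)$-strongly convex, and its minimizer over $t\ge0$ satisfies $t_0\le r_k/(1+\beta_k\mu)$. If $r_{k+1}\le t_0$, we are done. Otherwise $g(t_0u)\le g(x^{k+1})$ by Proposition~\ref{prop:radial}, so admissibility gives
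\[
\tfrac12(\mu+1/\beta_k)(r_{k+1}-t_0)^2\le\psi(r_{k+1})-\psi(t_0)\le\eps_k .
\]
For $h_\mu$ and $x^0\ge0$, selecting the largest admissible point gives equality at each step.

(c) By \eqref{eq:d3}, $F_{k+1}\le\eps_k+A\sqrt{F_{k+1}}$ with $A:=\sqrt{2/\mu}\,r_k^{p-1}/\beta_k$. Hence $\sqrt{F_{k+1}}\le A+\sqrt{\eps_k}$. This is the second inequality, and it implies the first.

For $h_\mu$, the exact step from $r>0$ ends at the point $s>0$ with $s+(\beta_k\mu s)^{q-1}=r$. Thus $s\sim r^{p-1}/(\beta_k\mu)$ as $r\downarrow0$. The largest $\eps$-admissible point from $0$ solves $\mu s^2/2+\varphi(s)/\beta_k=\eps$. Thus $s\sim\sqrt{2\eps/\mu}$ as $\eps\downarrow0$.

(d) Here $q/2=1+1/\nu$. By \eqref{eq:d3} and \eqref{eq:sd}, $F_k\lesssim1$ for $k\ge1$. After decreasing $c$, we get $F_{k+1}\le F_k-cF_k^{1+1/\nu}+\eps_k$ for $k\ge1$. For $k>m$, the numbers $G_k:=\max\{F_k-E_{m,k},0\}$ therefore satisfy
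\[
G_{k+1}\le\max\{G_k-cG_k^{1+1/\nu},0\}.
\]
As long as they are positive, $G_{k+1}^{-1/\nu}\ge G_k^{-1/\nu}+c/\nu$. Since $G_{m+1}\lesssim1$, we obtain $G_N\lesssim(N-m)^{-\nu}$, which is the upper bound.

For the lower bound, let $\ell\in[1,N]$ be the largest integer with $\eps_{N-\ell}\le\ell^{-\nu-1}$. Monotonicity gives $U_N\le2\ell^{-\nu}$, and $\eps_k>(\ell+1)^{-\nu-1}$ for $k<N-\ell$. Take $h_\mu$, $\beta_k\equiv\beta$, and $x^0=t:=c_2\ell^{-\nu/2}$ with a small constant $c_2\in(0,R]$. By convexity and Young's inequality, resting at $t$ has gap at most $\beta^{q-1}(\mu t)^q/q\lesssim c_2^q\ell^{-\nu-1}$. So the run may rest until time $N-\ell$. It then takes $\ell$ exact steps, which move it in total by at most
\[
\ell(\beta\mu t)^{q-1}=(\beta\mu)^{q-1}c_2^{q-2}\,t\le t/2 .
\]
Thus $r_N^2\ge t^2/4\gtrsim U_N$.
\end{proof}

\begin{remark}[\textbf{Comparison with the assumed recursions}]\label{rem:compare}
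The rate theorem of \cite{KLA} assumes that, for large $k$, $r_{k+1}^2\le\alpha r_k^2+C\eps_k$ with $\alpha<1$ if $p\le2$, and $r_{k+1}\le ar_k^{p-1}+b\sqrt{\eps_k}$ if $p>2$. By (b) and (c), these recursions hold at every step when $p\ge2$. When $p<2$, exact steps for $h_\mu$ from any $x^0>0$ satisfy $x^k=x^{k+1}+(\beta_k\mu x^{k+1})^{q-1}$ with $q-1>1$. Hence $x^{k+1}/x^k\to1$. The local linear rate for $p<2$ announced in \cite{ABKLY,KLA} therefore requires a hypothesis beyond strong quasar-convexity.
\end{remark}

The forcing rule of \cite{KLA} for $p>2$ involves the unknown distance $r_k$. A schedule fixed in advance is enough.

\begin{corollary}[\textbf{Outer-iteration complexity}]
Let $\gamma>0$, $p>2$, and $\eps_k\le\exp(-(p-1)^k)$. Then $\max\{r_k,F_k\}\le\epsilon$ after $\mathcal O(\log\log\epsilon^{-1})$ iterations.
\end{corollary}
\begin{proof}
Put $z_k:=(\beta\mu/2)^{1/(p-2)}\,2^{-(p-1)^{k-k_0}}$, so that $z_k^{p-1}/(\beta\mu)=z_{k+1}/2$. For large $k_0$ we have $r_{k_0}\le z_{k_0}$ by Theorem~\ref{thm:strong}(a), and $\sqrt{2\eps_k/\mu}\le z_{k+1}/2$ for all $k\ge k_0$. Induction with Theorem~\ref{thm:strong}(c) gives $r_k\le z_k$ and $F_k\le\mu z_k^2/2$ for $k>k_0$.
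\end{proof}

\section{Application to robust feature-alignment distillation}

Let $Z=[z_1,\dots,z_M]$ have full row rank, and let $\tau,\mu_0>0$ with $\mu_0\tau<1/2$. In the realizable case, the distillation loss of \cite{KLA} is
\[
h_{\rm KD}(W)=\frac1M\sum_{i=1}^M\Phi\big((W-W^\star)z_i\big),\qquad \Phi(z)=\min\{\norm z,\tau\}+\mu_0\norm z^2 .
\]
It is strongly quasar-convex with respect to $W^\star$, with $\gamma>0$ \cite[Section~3.1]{KLA}. Its minimum is also sharp, which makes the method faster than the worst case above. The next result is an inexact version of the classical finite termination at sharp minima \cite{Fer}.

\begin{proposition}[\textbf{The tolerances determine the rate}]
Apply Algorithm~\ref{alg} to $h_{\rm KD}$ with any $p>1$ and $\eps_k\to0$. Then $h_{\rm KD}(W^{k+1})\le2\eps_k$ for all large $k$.
\end{proposition}
\begin{proof}
Since $\Phi(z)\ge\min\{1,\mu_0\tau\}\norm z$, we have $F_k\ge cr_k$ with $c:=\min\{1,\mu_0\tau\}\sigma_{\min}(Z)/M$. By Theorem~\ref{thm:strong}(a), eventually $r_k^{p-1}\le c\beta/2$. Then \eqref{eq:d3} gives $F_{k+1}\le\eps_k+F_{k+1}/2$.
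\end{proof}

\section{Discussion}

Model-value errors affect HiPPA in two ways. Early errors carry the iterates away from the reference minimizer, which weakens later descent. Late errors accumulate directly in the objective value. Theorem~\ref{thm:main} shows that the worst case is obtained by balancing these two effects, and Theorem~\ref{thm:conv} turns this balance into a criterion for convergence.

Some questions remain open. For $p<2$ and non-monotone tolerances, our upper bounds hold but we have not proved matching lower bounds. The spiral uses a dimension that grows with the horizon, so the logarithmic exponent $1+p/2$ in Corollary~\ref{cor:power} may be smaller in a fixed dimension. The dependence on $\kappa$ in Theorem~\ref{thm:main} is not optimized. Finally, as in \cite{KLA}, we count outer iterations and not the cost of solving the nonconvex subproblems.

\end{document}
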